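# Self-Consistent Inequality Aversion in Equitable Facility Location: Characterization and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolm-Pollak Equally-Distributed Equivalent (EDE) can be minimized at city scale once a scaling factor $\alpha$ is fixed. Because $\alpha$ depends on the travel distances being optimized, current practice is to solve the model, recompute $\alpha$, and solve again. We ask which formulas for $\alpha$ guarantee that this calibration succeeds, and we give a complete answer for continuous formulas that do not depend on the unit of distance. Calibration terminates on every instance if and only if a self-consistent plan exists on every tree network with two candidate sites. The formulas with this property form an explicit family indexed by one nondecreasing function. The standard formula is not in the family, and neither is any continuous function of finitely many moments. Exactly one member agrees with the standard formula whenever all residents who travel cover the same distance. Exactly one member yields a score that respects the principle of transfers, and for this member calibration finds a global optimum. Under the standard formula, deciding whether a self-consistent plan exists is $\Sigma_2^p$-hard, and deciding whether calibration stops is PSPACE-hard.

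## 1. Introduction

A planner who locates supermarkets or polling places must decide how much weight to give the residents who travel farthest. The Kolm-Pollak EDE expresses this decision through a dimensionless aversion parameter $\epsilon$. Distances have units, so $\epsilon$ is multiplied by a scaling factor $\alpha$ computed from the distribution of distances (Sheriff and Maguire, 2020; Logan et al., 2021). Horton et al. (2024) showed that, for fixed $\alpha$, minimizing the EDE is a linear integer program with the structure of the p-median problem.

The distribution that determines $\alpha$ is itself the output of this program. Horton et al. handle the circularity by estimating $\alpha$, solving, and updating $\alpha$ from the solution. On 428 cities and five polling instances, their second solve came very close to the intended aversion. To our knowledge, this empirical evidence is the only published support for the procedure. It leaves a basic question open: **for which formulas for $\alpha$ is there always a plan that is optimal under its own scaling factor, and when does repeated solving find one?**

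We answer this question by classifying the formulas (Theorem 5). The standard formula fails, already on a straight road with two residential areas. The successful formulas form an infinite family, and each is evaluated by solving one equation in one unknown. Two members stand out. The *matched rule* is the only one that agrees with the standard formula on distributions with a single nonzero distance, and the standard formula is its limit as the aversion tends to zero (Corollary 8). The *Orlicz rule*, which sets $\alpha$ to the reciprocal of the EDE itself, is the only one whose score respects the principle of transfers. It is also the only one for which self-consistent plans always minimize the score (Theorem 9). Finally, we show that calibration with the standard formula can simulate any polynomial-space computation (Theorem 11).

The new rules change only the number that is computed between solves. The integer program is untouched, and the termination guarantee continues to hold with capacities, budgets, or a heuristic solver.

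## 2. Background and Literature Review

### 2.1 The Kolm-Pollak Facility Location Model

An *instance* consists of:

- residential areas $r\in R$ with positive integer populations $p_r$, totaling $T$;
- candidate sites $s\in S$, and distances $d_{r,s}\ge 0$;
- a number $k$ of sites to open.

A *plan* opens $k$ sites and assigns each area to an open site. We identify a plan with the distance $Z$ traveled by a uniformly random resident, and we assume that no plan makes every distance zero. More generally, a *distribution* is a finitely supported probability distribution on $[0,\infty)$ that is not concentrated at $0$.

Distance is a burden, so $\epsilon<0$. We fix the intended aversion $a:=-\epsilon>0$ and write $t:=-\kappa=a\alpha$, where $\kappa$ is the parameter used by Horton et al. Define

$$N_Z(t):=\mathbb E[e^{tZ}]-1,\qquad \mathcal K_t(Z):=\frac1t\ln\bigl(1+N_Z(t)\bigr).$$

The EDE $\mathcal K_t(Z)$ is nondecreasing in $t$, and it is strictly increasing unless $Z$ is constant. Up to an increasing affine change of objective, the linear proxy model of Horton et al. is

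$$(\mathrm{KPL}_t)\qquad \text{minimize } N_Z(t)\text{ over all plans } Z.$$

The standard scaling factor is

$$\alpha^{\mathrm{std}}(Z):=\frac{\mathbb E[Z]}{\mathbb E[Z^2]}.$$

### 2.2 Self-Consistent Solutions

A decision that is optimal for the objective it induces is called a personal equilibrium by Kőszegi and Rabin (2006) and a performatively stable point by Perdomo et al. (2020). The latter prove that repeated optimization converges under a contraction condition. Anagnostides et al. (2026) show that finding a stable point becomes PPAD-complete just beyond that condition. These two results concern convex decision sets, whereas plans are discrete and a self-consistent plan need not exist.

Our approach borrows from revealed preference theory, where the absence of cycles is the strong axiom of Houthakker (1950). Rose (1958) showed that, with two goods, it suffices to exclude cycles of length two. We find the same phenomenon for distributions with any number of distances, by reducing them to a two-parameter family.

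### 2.3 Scores with Endogenous Aversion

Echenique et al. (2026) axiomatize max-min welfare functions whose inequality aversion depends on the welfare level. They also give a two-allocation example in which a threshold rule has no consistent choice. We allow the scaling factor to depend on the entire distribution, and we derive the forms that this dependence can take.

The score produced by our Orlicz rule is a known object, the exponential case of the Orlicz premium of Haezendonck and Goovaerts (1982). Aygün et al. (2025) characterize generalized Orlicz premia by axioms that include monotonicity and convexity of level sets under mixtures. Theorem 5 assumes neither property, and all but one of the rules it finds have non-monotone scores.

## 3. A Framework for Calibration

All proofs are given in Appendix A.

### 3.1 Scaling Rules and Calibrated Plans

**Definition 1.** A *scaling rule* assigns a number $\alpha(Z)>0$ to every distribution $Z$ such that:

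- (S1) $\alpha(cZ)=\alpha(Z)/c$ for all $c>0$;
- (S2) $\alpha(Z)=1/z$ if everyone travels the same distance $z$;
- (S3) for each $m$, $\alpha$ is a continuous function of the weights and distances of an $m$-point distribution, with zero weights and zero distances allowed.

The rule may depend on $a$. We write $\tau(Z):=a\,\alpha(Z)$, and we call $\mathcal K(Z):=\mathcal K_{\tau(Z)}(Z)$ the *score* of $Z$.

Condition (S1) says that the choice of unit does not matter, and (S2) fixes the meaning of $a$. The standard rule satisfies all three conditions.

**Definition 2.** A distribution $Y$ *beats* $X$ if $N_Y(\tau(X))<N_X(\tau(X))$. A plan $X$ is *calibrated* if no plan beats it, that is, if $X$ is optimal for $(\mathrm{KPL}_{\tau(X)})$. The *calibration loop* starts from a plan $X$ and solves $(\mathrm{KPL}_{\tau(X)})$. It stops if $X$ is optimal. Otherwise it replaces $X$ by an optimal plan and repeats.

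If $X$ solves $(\mathrm{KPL}_t)$, its *realized aversion* is $t/\alpha(X)$. A calibrated plan exists exactly when some input $t$ realizes the intended aversion $a$.

**Example 1.** On a straight road, 1,000 people live at kilometer 0 and one person lives at kilometer 13. The candidate sites are at kilometers 1 and 2, and $k=a=1$. The two plans satisfy

$$1001\,\bigl(N_{Z_2}(t)-N_{Z_1}(t)\bigr)=(e^{2t}-e^t)(1000-e^{10t}).$$

Site 1 is therefore optimal for $t\le(\ln 1000)/10\approx0.691$, and site 2 is optimal above this threshold. However,

$$\alpha^{\mathrm{std}}(Z_1)=\frac{1012}{1144}\approx0.885,\qquad \alpha^{\mathrm{std}}(Z_2)=\frac{2011}{4121}\approx0.488.$$

Each plan beats the other, so the loop alternates forever. A better initial estimate cannot help, because no input $t$ realizes an aversion between $0.79$ and $1.41$.

The gap can be made arbitrarily wide. Put $P$ people at $0$, the sites at $0<x_1<x_2$, and one person at $x_1+x_2+\ln P$. The threshold is then $t=1$, and $1/\alpha^{\mathrm{std}}(Z_i)\to x_i$ as $P\to\infty$. The interval of unattainable aversions tends to $(x_1,x_2)$.

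### 3.2 Effective Distance and Effective Share

Let $B(\pi,\zeta)$ be the *two-level distribution* in which a share $\pi\in(0,1]$ of the population travels $\zeta>0$ and the rest travel $0$. Thus $N_{B(\pi,\zeta)}(t)=\pi(e^{t\zeta}-1)$.

We summarize an arbitrary $Z$ by the two-level distribution whose curve $N$ has the same value and slope at $t$. The function $\eta(x):=xe^x/(e^x-1)$ increases strictly from $1$ to $\infty$ on $(0,\infty)$, and $tN_Z'(t)>N_Z(t)$. We may therefore define the *effective distance* $\zeta_Z(t)$ and the *effective share* $\pi_Z(t)$ by

$$\eta\bigl(t\,\zeta_Z(t)\bigr)=\frac{tN_Z'(t)}{N_Z(t)},\qquad \pi_Z(t)=\frac{N_Z(t)}{e^{t\zeta_Z(t)}-1}.\tag{1}$$

Both are jointly continuous in $t$ and in the weights and distances of $Z$.

**Proposition 3.** *Let $Z$ be a distribution and let $t>0$.*

1. *$\pi_Z(t)\le1$, with equality if and only if $Z$ is constant.*
2. *$N_Z(\theta)\ge\pi_Z(t)\bigl(e^{\theta\zeta_Z(t)}-1\bigr)$ for every $\theta>0$.*
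3. *$\zeta_Z$ is nondecreasing and $\pi_Z$ is nonincreasing.*
4. *$\zeta_Z(t)\le\max Z$, and $\zeta_Z(t)\to1/\alpha^{\mathrm{std}}(Z)$ as $t\to0$.*

Call a function $b:(0,1]\to(0,\infty)$ a *profile* if it is continuous and nondecreasing and $b(1)=e^a-1$.

**Proposition 4.** *For every profile $b$ and every distribution $Z$, the equation*

$$N_Z(t)=b\bigl(\pi_Z(t)\bigr)\tag{2}$$

*has exactly one root $\tau_b(Z)>0$. The left side exceeds the right side exactly when $t>\tau_b(Z)$. Moreover, $\alpha_b:=\tau_b/a$ is a scaling rule.*

In particular, $\alpha_b(Z)$ can be computed by bisection.

### 3.3 The Rules for Which Calibration Succeeds

**Theorem 5.** *For a scaling rule $\alpha$, the following are equivalent.*

1. *Every instance with $k=1$, two candidate sites, and distances measured along a tree has a calibrated plan.*
2. *Every instance has a calibrated plan.*
3. *The calibration loop stops on every instance, from every starting plan.*
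4. *The relation "beats" has no cycle among distributions.*
5. *$\alpha=\alpha_b$ for some profile $b$.*

We call these rules *cycle-free*. By (2), a cycle-free rule is determined by its values on two-level distributions.

**Corollary 6.** *No scaling rule that is a continuous function of finitely many moments $\mathbb E[Z],\dots,\mathbb E[Z^m]$ is cycle-free.*

Thus replacing the standard rule by the reciprocal of the mean, or of the root mean square, does not repair calibration.

**Remark 7.** Statement 4 does not mention the feasible set. A cycle-free rule therefore guarantees termination over any finite set of plans, including those defined by capacity or budget constraints. The same holds if each solve returns any plan that beats the current one, optimal or not.

With split demands, let $Z$ put weight $p_ry_{r,s}/T$ on $d_{r,s}$, where $y_{r,s}$ is the fraction of area $r$ assigned to site $s$. A calibrated plan still exists, by the compactness argument of Bergstrom (1975). The plans beaten by a given plan form an open set. If these sets covered the compact feasible region, a finite subcover would produce a cycle.

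## 4. Choosing a Scaling Rule

### 4.1 Matching the Standard Rule

The standard rule gives $\alpha=1/\zeta$ on $B(\pi,\zeta)$. There is exactly one way to keep these values and avoid cycles.

**Corollary 8.** *Exactly one cycle-free rule agrees with $\alpha^{\mathrm{std}}$ on all two-level distributions. This matched rule has profile $b(\pi)=\pi(e^a-1)$, and $t=a\,\alpha^{\mathrm{mat}}(Z)$ is the unique positive root of*

$$\mathbb E\bigl[tZe^{tZ}\bigr]=\frac{a}{1-e^{-a}}\;\mathbb E\bigl[e^{tZ}-1\bigr].\tag{3}$$

*It satisfies $1/\max Z\le\alpha^{\mathrm{mat}}(Z)\le\alpha^{\mathrm{std}}(Z)$, and $\alpha^{\mathrm{mat}}(Z)\to\alpha^{\mathrm{std}}(Z)$ as $a\to0$.*

This locates the defect in the standard rule. The matched rule solves $t\,\zeta_Z(t)=a$, while the standard rule solves $t\,\zeta_Z(0^+)=a$. The standard rule measures the effective distance at zero aversion and then uses it at positive aversion.

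### 4.2 Preserving the Principle of Transfers

The constant profile $b\equiv e^a-1$ gives the *Orlicz rule*,

$$\mathbb E\bigl[e^{a\alpha Z}\bigr]=e^a,\qquad\text{or equivalently}\qquad \alpha(Z)=\frac1{\mathcal K(Z)}.\tag{4}$$

A *progressive transfer* moves the distances of two residents closer together without changing their sum. For fixed $t$, such a transfer never raises $\mathcal K_t$. This principle of transfers is one of the main reasons for using the EDE, so it is natural to ask whether the score $\mathcal K$ inherits it.

**Theorem 9.** *For a cycle-free rule, the following are equivalent.*

1. *It is the Orlicz rule.*
2. *On every instance, every calibrated plan minimizes the score.*
3. *Shortening some residents' trips never raises the score.*
4. *A progressive transfer never raises the score.*

Under the Orlicz rule, the calibration loop is a method of the type introduced by Dinkelbach (1967). The following bound is analogous to the linear convergence bound of Crouzeix et al. (1985) for generalized fractional programs.

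**Proposition 10.** *Under the Orlicz rule, let $Z_0,Z_1,\dots$ be the plans produced by the loop, and let $\mathcal K^*$ be the minimum score. Then $\mathcal K_{\tau(Z_j)}(Z_{j+1})\le\mathcal K^*\le\mathcal K(Z_{j+1})$, and*

$$\mathcal K(Z_j)-\mathcal K^*\le\Bigl(\frac{\ln T}{a+\ln T}\Bigr)^{j}\bigl(\mathcal K(Z_0)-\mathcal K^*\bigr).$$

Every exact solve thus gives a lower and an upper bound on the optimal score.

**Example 2.** Table 1 applies the three rules to the road in Example 1.

| Rule | $\alpha(Z_1)$ | $\alpha(Z_2)$ | Calibrated plan |
|---|---|---|---|
| Standard | 0.885 | 0.488 | none |
| Matched, equation (3) | 0.346 | 0.381 | site 1 |
| Orlicz, equation (4) | 0.571 | 0.468 | site 1 |

*Table 1. Scaling factors in km$^{-1}$ for $a=1$. Site 1 is optimal for inputs below 0.691, and site 2 for inputs above it.*

### 4.3 Summary

A practitioner who wants to keep the standard meaning of $\epsilon$ on two-level distributions should update $\alpha$ by (3). One who also reports the score, and wants the chosen plan to minimize it, should use (4). The two rules interpret the same $\epsilon$ differently, so the rule should be reported along with $\epsilon$.

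## 5. Computational Complexity of the Standard Rule

One might hope to keep the standard rule and test in advance whether calibration will succeed. In the worst case this is harder than the location problem itself, under the usual complexity assumptions.

**Theorem 11.** *Fix a rational $a>0$ and use the standard rule. Consider instances with all distances in $\{2,3,4,5,6\}$ and populations written in binary.*

1. *Deciding whether a calibrated plan exists is $\Sigma_2^p$-hard.*
2. *Deciding whether the calibration loop stops from a given plan is PSPACE-hard.*
3. *There are instances of size polynomial in $n$ on which the loop stops only after $2^n$ solves.*

Such distances are shortest-path distances in the complete bipartite network on $R\cup S$, since any indirect route from an area to a site has length at least 6. By part 1, unless the polynomial hierarchy collapses, the existence of a calibrated plan cannot be expressed as the feasibility of a mixed-integer linear program constructed in polynomial time.

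The instances in the proof have exponentially large populations, and their scaling factors differ by exponentially small amounts. Theorem 11 therefore concerns exact calibration. Example 1 shows separately that approximate calibration can fail by any factor.

## 6. Discussion and Conclusions

We have determined when the inequality aversion in the Kolm-Pollak location model can be calibrated to the model's own solution. There are three main conclusions.

1. *Two sites decide the matter.* A scaling rule that can be calibrated on all two-site trees can be calibrated everywhere, by repeated solving, and it must have the form (2).
2. *The standard rule has a canonical repair.* Equation (3) is the only cycle-free extension of its values on two-level distributions.
3. *The principle of transfers selects one rule.* If calibrated plans must always exist and the score must respect transfers, then $\alpha$ must be the reciprocal of the EDE.

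These worst-case results are consistent with the good behavior that Horton et al. (2024) observed on city data. They also leave unaffected any analysis that computes $\alpha$ once from a reference distribution and then holds it fixed. We have not tested the new rules on city data, and we have treated burdens only. The corresponding classification for amenities, where $\epsilon>0$, remains open.

## Appendix A. Theorem and Proposition Proofs

For $n,\pi>0$, put

$$\sigma(n,\pi):=(\pi+n)\ln(1+n/\pi).$$

If $\pi(e^{t\zeta}-1)=n$, then $t\pi\zeta e^{t\zeta}=\sigma(n,\pi)$. So a two-level curve with share $\pi$ and value $n$ at $t$ has slope $\sigma(n,\pi)/t$ there. The function $\sigma$ is strictly decreasing in $\pi$, because $\partial\sigma/\partial\pi=\ln(1+n/\pi)-n/\pi<0$.

### Proof of Proposition 3

Write $\pi=\pi_Z(t)$, $\zeta=\zeta_Z(t)$ and $n=N_Z(t)$. By (1),

$$N_Z(t)=\pi(e^{t\zeta}-1),\qquad N_Z'(t)=\pi\zeta e^{t\zeta}.\tag{5}$$

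*Part 1.* Jensen's inequality for $x\ln x$, applied to $e^{tZ}$, gives

$$\sigma(n,\pi)=tN_Z'(t)\ge(1+n)\ln(1+n)=\sigma(n,1),$$

with equality exactly when $Z$ is constant. The claim follows because $\sigma$ is strictly decreasing in $\pi$.

*Part 2.* We use a standard tangency argument for Chebyshev systems (Karlin and Studden, 1966). Assume $\theta\ne t$. Choose $\beta_1,\beta_2$ so that

$$\varphi(z):=e^{\theta z}-1-\beta_1(e^{tz}-1)-\beta_2ze^{tz}$$

satisfies $\varphi(\zeta)=\varphi'(\zeta)=0$. This linear system has determinant $e^{t\zeta}(e^{t\zeta}-1-t\zeta)>0$.

Since $\varphi(0)=0$, Rolle's theorem gives another zero $z_0\in(0,\zeta)$ of $\varphi'$. The function

$$e^{-tz}\varphi'(z)=\theta e^{(\theta-t)z}-\beta_1t-\beta_2(1+tz)$$

is strictly convex. Hence $\varphi'$ is negative on $(z_0,\zeta)$ and positive outside $[z_0,\zeta]$, and so $\varphi\ge0$ on $[0,\infty)$. By (5),

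$$0\le\mathbb E[\varphi(Z)]-\pi\varphi(\zeta)=N_Z(\theta)-\pi(e^{\theta\zeta}-1).$$

*Part 3.* Let $t_1<t_2$, with effective parameters $(\pi_1,\zeta_1)$ and $(\pi_2,\zeta_2)$. Part 2 gives

$$\pi_2(e^{t_1\zeta_2}-1)\le\pi_1(e^{t_1\zeta_1}-1),\qquad \pi_1(e^{t_2\zeta_1}-1)\le\pi_2(e^{t_2\zeta_2}-1).$$

Thus $\rho(\zeta_1)\le\rho(\zeta_2)$, where $\rho(z)=(e^{t_2z}-1)/(e^{t_1z}-1)$. This function is strictly increasing, since $z(\ln\rho)'(z)=\eta(t_2z)-\eta(t_1z)>0$. Therefore $\zeta_1\le\zeta_2$, and the first inequality then gives $\pi_2\le\pi_1$.

*Part 4.* The ratio $tN_Z'(t)/N_Z(t)$ is a weighted average of $\eta(tz)$ over the positive values $z$ of $Z$, so $\zeta\le\max Z$. As $t\to0$, the ratio equals $1+t\,\mathbb E[Z^2]/(2\mathbb E[Z])+O(t^2)$, while $\eta(t\zeta)=1+t\zeta/2+O(t^2)$. Comparing the two gives the limit. ∎

### Proof of Proposition 4

By Proposition 3, the function $\Phi_Z(t):=N_Z(t)-b(\pi_Z(t))$ is well defined, continuous and strictly increasing. For $t\le1$ it is at most $N_Z(t)-b(\pi_Z(1))$, which is negative for small $t$. It is always at least $N_Z(t)-b(1)$, which is positive for large $t$. Hence it has a unique root and changes sign there.

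Condition (S1) follows from $\Phi_{cZ}(t)=\Phi_Z(ct)$. For a constant distance $z$, equation (2) reads $e^{tz}=e^a$, which gives (S2). Finally, for $0<\delta<\tau_b(Z)$, the signs of $\Phi$ at $\tau_b(Z)\pm\delta$ persist under small changes of the weights and distances. This gives (S3). ∎

### Proof of Theorem 5

Each step of the loop moves to a plan that beats the current one, and there are finitely many plans. Hence $4\Rightarrow3\Rightarrow2\Rightarrow1$.

**$5\Rightarrow4$.** Suppose that $Z_{i+1}$ beats $Z_i$ for $i=1,\dots,L$, with indices taken modulo $L$. Put

$$t_i=\tau(Z_i),\qquad \pi_i=\pi_{Z_i}(t_i),\qquad \zeta_i=\zeta_{Z_i}(t_i),\qquad n_i=N_{Z_i}(t_i)=b(\pi_i).$$

By Proposition 3(2), $\pi_{i+1}(e^{t_i\zeta_{i+1}}-1)\le N_{Z_{i+1}}(t_i)<n_i$. Therefore

$$t_i\zeta_{i+1}<\ln(1+n_i/\pi_{i+1}),\qquad\text{while}\qquad t_i\zeta_i=\ln(1+n_i/\pi_i).$$

The products $\prod_it_i\zeta_{i+1}$ and $\prod_it_i\zeta_i$ are equal. With $G(n,\pi):=\ln\ln(1+n/\pi)$, we obtain

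$$\sum_iG(n_i,\pi_i)<\sum_iG(n_i,\pi_{i+1}).\tag{6}$$

Now $\partial G/\partial n=1/\sigma(n,\pi)$ is increasing in $\pi$. Consequently,

$$G(n,\pi)+G(n',\pi')\ge G(n,\pi')+G(n',\pi)\qquad\text{whenever } n\le n',\ \pi\le\pi'.$$

Exchanging pairs that are out of order never lowers the sum, so it is largest when the $n_i$ and the $\pi_i$ are paired in the same order. This is the rearrangement inequality of Lorentz (1953). Because $b$ is nondecreasing, the left side of (6) is such a pairing, a contradiction.

**$1\Rightarrow5$.** A *two-cycle* is a pair of distributions that beat each other. By (S3), a two-cycle persists under small changes of weights and distances. We use the following observation twice.

> $(\ast)$ If $X$ beats $Y$ and $N_Y(\tau(X))=N_X(\tau(X))$, then $X$ and $cY$ form a two-cycle for all $c<1$ close to 1.

Indeed, $X$ still beats $cY$ by continuity, and $N_{cY}(\tau(X))<N_Y(\tau(X))$.

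For distributions $X$ and $Y$, let $X_\lambda$ be their mixture with weight $\lambda$ on $Y$, and let $f:=N_Y-N_X$. Then $N_{X_\lambda}=N_X+\lambda f$, and $\tau(X_\lambda)$ is continuous in $\lambda$.

*Step 1: there is no two-cycle.* Suppose that $X,Y$ is a two-cycle. We will build one on a tree.

After a small perturbation, all distances in $X$ and $Y$ are at least some $\Delta>0$. Choose a finite grid in $[\Delta,\infty)$ that contains both supports and has consecutive points at most $\Delta/2$ apart. After a second perturbation, both distributions give positive weight to every grid point.

The continuous function $\lambda\mapsto f(\tau(X_\lambda))$ is negative at 0 and positive at 1. Let $\lambda$ be its largest zero. For every $\lambda'\in(\lambda,1]$, the pair $X_\lambda,X_{\lambda'}$ satisfies the hypothesis of $(\ast)$.

Take $\lambda'$ so close to $\lambda$ that the two cumulative distribution functions differ by less than the smallest weight of $X_\lambda$. Matching the two populations by quantile then pairs each grid point only with itself or a neighbor. For $c<1$ close to 1, we obtain a two-cycle $X_\lambda,cX_{\lambda'}$ whose matched pairs of distances $(x,y)$ all satisfy

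$$|x-y|<\Delta<x+y.$$

Perturb the weights of the pairs to be rational, and scale them to integer populations. Join two sites by a road of length $\Delta$. For each pair $(x,y)$, attach a side street of length $(x+y-\Delta)/2$ at distance $(\Delta+x-y)/2$ from the first site, and put the pair's population at its end. That area is at distance $x$ from the first site and $y$ from the second. This tree instance has no calibrated plan, contrary to statement 1.

*Step 2: if $t=\tau(X)$ and $N_Y(t)=N_X(t)$, then*

$$\bigl(N_Y'(t)-N_X'(t)\bigr)\bigl(\tau(Y)-t\bigr)\le0.\tag{7}$$

Otherwise $f(\theta)>0$ for some $\theta$ strictly between $t$ and $\tau(Y)$. By the intermediate value theorem, $\tau(X_\lambda)=\theta$ for some $\lambda\in(0,1)$. Then $X$ beats $X_\lambda$, and $N_{X_\lambda}(t)=N_X(t)$. By $(\ast)$ there is a two-cycle, contradicting Step 1.

*Step 3: the profile.* Define $b(\pi):=N_B(\tau(B))$ for $B=B(\pi,\zeta)$. This does not depend on $\zeta$ by (S1). It is positive, it is continuous by (S3), and $b(1)=e^a-1$ by (S2).

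Let $Z$ be any distribution, and put $t=\tau(Z)$, $n=N_Z(t)$ and $\pi=\pi_Z(t)$. For $\pi'\in(0,1]$, let $B'$ be the two-level distribution with share $\pi'$ and $N_{B'}(t)=n$. The slopes of $N_{B'}$ and $N_Z$ at $t$ are $\sigma(n,\pi')/t$ and $\sigma(n,\pi)/t$.

If $\pi'<\pi$, the first slope is larger. Then (7) gives $\tau(B')\le t$, and hence $b(\pi')\le n$. If $\pi'>\pi$, the same argument gives $b(\pi')\ge n$.

When $\pi<1$, continuity of $b$ now yields $n=b(\pi)$. When $\pi=1$, the distribution $Z$ is constant, and $n=b(1)$ by definition. So $\tau(Z)$ solves (2). Finally, taking $Z=B(\pi,1)$ shows that $b(\pi')\le b(\pi)$ whenever $\pi'<\pi$. Thus $b$ is a profile, and $\alpha=\alpha_b$ by Proposition 4. ∎

### Proof of Corollary 6

A cycle-free rule satisfies $N_Z(\tau(Z))\le b(1)$ for every $Z$. Let $Z_M$ equal $M$ with probability $e^{-\sqrt M}$, and 1 otherwise. As $M\to\infty$, each moment tends to 1. A rule of the stated kind therefore has $\tau(Z_M)\to a$, by (S2). But then $N_{Z_M}(\tau(Z_M))\ge e^{\tau(Z_M)M-\sqrt M}-1\to\infty$. ∎

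### Proof of Corollary 8

On $B(\pi,\zeta)$, equation (2) reads $\pi(e^{t\zeta}-1)=b(\pi)$. Its root is $a/\zeta$ exactly when $b(\pi)=\pi(e^a-1)$, and this function is a profile. For this profile and general $Z$, equations (5) and (2) give $t\zeta_Z(t)=a$, which is equivalent to (3) by (1). Hence $\alpha^{\mathrm{mat}}(Z)=1/\zeta_Z(\tau(Z))$, and the bounds follow from Proposition 3(3) and 3(4). They imply $\tau(Z)\le a\,\alpha^{\mathrm{std}}(Z)\to0$ as $a\to0$, so the limit follows from Proposition 3(4). ∎

### Proof of Theorem 9

**$1\Rightarrow2$ and $1\Rightarrow4$.** Under the Orlicz rule, $\mathcal K(Z)=a/\tau(Z)$ and $N_Z(\tau(Z))=e^a-1$. Thus $Y$ beats $X$ exactly when $\tau(Y)>\tau(X)$, that is, when $\mathcal K(Y)<\mathcal K(X)$. This gives statement 2. By convexity, a progressive transfer does not raise $N_Z(t)$ for any $t$. It therefore does not lower $\tau(Z)$, which gives statement 4.

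**$2\Rightarrow3$.** Let $X$ arise from $Y$ by shortening trips, and consider the two-site instance whose plans are $X$ and $Y$. Plan $X$ is optimal for every $t$, so it is calibrated. Hence $\mathcal K(X)\le\mathcal K(Y)$.

**$3\Rightarrow1$ and $4\Rightarrow1$.** Suppose that the profile $b$ is not constant, and let $b_0=\lim_{\pi\to0}b(\pi)$. Choose a rational $\pi<1$ with $b(\pi)>b_0$, and let $X=B(\pi,1)$. Choose $\theta<\tau(X)$ with $N_X(\theta)>b_0$.

For large $M$, choose a rational $w$ with $M^{-1/2}\le we^{\theta M}\le2M^{-1/2}$. Form $Y_M$ from $X$ by moving weight $w$ from distance 1 to distance $M$. As $M\to\infty$,

$$N_{Y_M}(\theta)\to N_X(\theta),\qquad N_{Y_M}'(\theta)\ge\sqrt M\to\infty.\tag{8}$$

By (1), $\pi_{Y_M}(\theta)\to0$. So for large $M$ we have $N_{Y_M}(\theta)>b(\pi_{Y_M}(\theta))$, and Proposition 4 gives $\tau(Y_M)<\theta$. Since $X$ is not constant,

$$\mathcal K(Y_M)\le\mathcal K_\theta(Y_M)\longrightarrow\mathcal K_\theta(X)<\mathcal K(X).$$

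But $X$ arises from $Y_M$ by shortening trips, so statement 3 fails.

For statement 4, also move the remaining weight $\pi-w$ from distance 1 to distance $1-w(M-1)/(\pi-w)$. This distance tends to 1, so (8) and its consequence still hold. The residents with positive distance now have mean distance 1, so finitely many progressive transfers restore $X$. For large $M$, one of these transfers must raise the score. ∎

### Proof of Proposition 10

Write $F_j=\mathcal K(Z_j)$ and $t_j=a/F_j$, and let $Z^*$ minimize the score. Since $t_j\le\tau(Z^*)$,

$$\mathcal K_{t_j}(Z_{j+1})\le\mathcal K_{t_j}(Z^*)\le\mathcal K^*\le F_{j+1}.$$

Let $\Lambda=\ln(1+N_{Z_{j+1}})$. Then $\Lambda(t_j)\le a\mathcal K^*/F_j\le a=\Lambda(t_{j+1})$, so $t_j\le t_{j+1}$. The largest distance in $Z_{j+1}$ has weight at least $1/T$, and therefore

$$\Lambda'\le\max Z_{j+1}\le(a+\ln T)/t_{j+1}.$$

It follows that

$$a\Bigl(1-\frac{\mathcal K^*}{F_j}\Bigr)\le\Lambda(t_{j+1})-\Lambda(t_j)\le(a+\ln T)\Bigl(1-\frac{F_{j+1}}{F_j}\Bigr).$$

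Thus $F_j-F_{j+1}\ge\frac a{a+\ln T}(F_j-\mathcal K^*)$, and the bound follows by induction. ∎

### Proof of Theorem 11

Let $D=\{2,\dots,6\}$, let $U$ be the uniform distribution on $D$, and let $\delta_z$ be the unit mass at $z$. The first two moments of $U$ are 4 and 18, so $t_0:=\tau(U)=2a/9$. We build instances whose relevant plans are small perturbations of $U$. The objective will read the input of a circuit from $t$, and the scaling factor will report its output.

*Step 1: realizing perturbations.* For $\xi\in\{0,1\}^m$, let

$$Q(\xi)=\sum_C\mathbf 1_C(\xi)\,\mu_C.$$

Here each $C$ is a conjunction of one to three literals on distinct variables, and each $\mu_C$ is a rational signed measure on $D$ with total mass zero. Suppose that $\|Q\|:=\sum_C\|\mu_C\|_1$ satisfies

$$0<\|Q\|<\frac1{35(2m+1)}.\tag{9}$$

We construct an instance in which each $\xi$ gives a plan with distribution $U+Q(\xi)$, and in which every optimal plan, for every $t>0$, is of this form.

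The sites are the $2m$ literals, and $k=m$. The plan for $\xi$ opens the true literals and assigns each area to a nearest open site. There are three kinds of areas.

*Conjunction areas.* An area of type $(C,z)$ is at distance 2 from the negations of the literals in $C$, and at distance $z$ from all other sites. Under $\xi$, it travels $z$ if $C$ holds and 2 otherwise. Write $\mu_C=\sum_{z=3}^6\mu_C(z)(\delta_z-\delta_2)$. If $\mu_C(z)>0$, create an area of type $(C,z)$ with that weight. If $\mu_C(z)<0$, create an area of type $(C',z)$ with weight $|\mu_C(z)|$ for each of the other conjunctions $C'$ on the same variables. There are at most seven of these, and their indicators sum to $1-\mathbf 1_C$. The conjunction areas have total weight $W\le7\|Q\|$. Together they contribute $\nu+Q(\xi)$, where $\nu$ is a fixed nonnegative measure of mass $W$.

*Guard areas.* For each variable, create an area of weight $2W$ at distance 2 from its two literals and at distance 6 from all other sites.

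*Background areas.* For each $z\in D$, create an area at distance $z$ from every site, with weight $\frac15-\nu(z)-2mW\,\mathbf 1_{z=2}$. This is positive by (9).

The plan for $\xi$ now has distribution $U+Q(\xi)$. Any other set of $m$ sites misses both literals of some variable. Compared with any $\xi$, it pays at least $2W(e^{6t}-e^{2t})$ more on the guards and saves at most $W(e^{6t}-e^{2t})$ elsewhere. It is therefore never optimal, and neither is a plan that fails to use nearest sites. Clearing denominators gives integer populations of polynomial bit length.

*Step 2: encoding a circuit.* Consider a circuit of two-input gates. Its inputs are an $n$-bit integer $u$ and a bit string $v$, and its outputs are an $n$-bit integer $o$ and a bit $\chi$. Let $\xi\in\{0,1\}^m$ assign a value to every input bit and every gate. We read $u,v,o,\chi$ from $\xi$, and we let $g$ count the gates whose values disagree with their inputs. Put

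$$H=2^n,\qquad h=u^2+g+\chi/2,\qquad \gamma=\frac1{AmH^3},$$

where $A$ is a large integer depending only on $a$. All constants in $O(\cdot)$ below depend only on $a$, and not on $A$.

A nonzero linear combination of the five functions $1,\,z,\,z^2,\,e^{t_0z},\,ze^{t_0z}$ has at most four real zeros, as one sees by differentiating three times. These functions are therefore linearly independent on $D$. Hence there are signed measures $\mu_1,\mu_2,\mu_3$ on $D$ with the following integrals.

| | $1$ | $z$ | $z^2$ | $e^{t_0z}$ | $ze^{t_0z}$ |
|---|---|---|---|---|---|
| $\mu_1$ | 0 | $18/a$ | 0 | 0 | 0 |
| $\mu_2$ | 0 | 0 | 0 | 1 | 0 |
| $\mu_3$ | 0 | 0 | 0 | 0 | $-2$ |

Replace each $\mu_i$ by a rational measure within $\gamma^2$ in $\ell_1$ that keeps the first three integrals exact. This takes polynomial time: approximate two coordinates and solve for the other three. Define

$$Q(\xi)=\gamma\,o\,\mu_1+\gamma^2h\,\mu_2+\gamma\,u\,\mu_3.$$

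Each of $o$, $h$ and $u$ is a nonnegative combination of polynomially many conjunctions of at most three literals. Also,

$$\|Q\|=O\bigl(\gamma H+\gamma^2(H^2+m)\bigr)=O\bigl(1/(Am)\bigr),$$

so (9) holds for large $A$. The plan for $\xi$ has mean $4+18\gamma o/a$ and second moment 18. Therefore

$$\tau(\xi)=t_0+\gamma\,o.\tag{10}$$

Now let $t=t_0+\gamma j$ with $j\in\{0,\dots,H-1\}$. By Taylor's theorem, the integrals of $e^{tz}$ against $\mu_1,\mu_2,\mu_3$ are $0$, $1$ and $-2\gamma j$, each with error $O(\gamma^2H^2)$. Hence

$$\gamma^{-2}\int e^{tz}\,dQ(\xi)=h-2ju+O\bigl(\gamma H^3+\gamma^2H^2(H^2+m)\bigr)=(u-j)^2+g+\frac\chi2-j^2+O(1/A).$$

Choose $A$ so that the error is less than $1/8$ in absolute value. The expression $(u-j)^2+g+\chi/2$ takes values in $\frac12\mathbb Z$, and it is at most $1/2$ for any correct evaluation with $u=j$. We conclude:

> $(\ast\ast)$ Every optimal plan at $t=t_0+\gamma j$ is a correct evaluation of the circuit in which $u=j$ and $v$ minimizes $\chi$.

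*Step 3: existence.* Deciding whether $\exists u\,\forall v\;\psi(u,v)$ holds for a Boolean formula $\psi$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Use a circuit with $\chi=\psi(u,v)$. Let it output $o=u$ if $\chi=1$, and $u$ with its last bit flipped otherwise.

A calibrated plan is optimal for some $t$, so it comes from some $\xi$. By (10) and $(\ast\ast)$, it is a correct evaluation with $u=o$ in which $v$ minimizes $\chi$. The equality $u=o$ forces $\chi=1$, so $\psi(u,v')$ holds for every $v'$. Conversely, suppose that $\psi(u,v)$ holds for all $v$. Any optimal plan at $t_0+\gamma u$ then has $o=u$, and it is calibrated by (10). This proves part 1.

*Step 4: termination.* Omit $v$, set $\chi=0$, and let the circuit compute $o=F(u)$. By (10) and $(\ast\ast)$, the loop moves from the evaluation at $u$ to the evaluation at $F(u)$, however ties are broken. It stops exactly when $F(u)=u$.

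Let $F$ be the successor map on configurations of a deterministic polynomial-space machine that always halts. Modify $F$ so that accepting configurations are fixed and rejecting configurations enter a cycle of length two. This map has a polynomial-size circuit that can be built in polynomial time. Started at the initial configuration, the loop stops if and only if the machine accepts, which proves part 2.

For part 3, take $F(u)=\min\{u+1,H-1\}$ and start at $u=0$. ∎
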